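# Stochastic Bandits with Cost Constraints on Every Window

Claude

*Autonomous unpublished manuscript*

## Abstract

We study contextual bandits in which an unknown cost must stay below a threshold $\tau$. Pacchiano et al. (2020) obtain $\widetilde{\mathcal O}(\frac{d\sqrt T}{\tau-c_0})$ regret by constraining only the expected cost of each round's policy. We show that the same regret, against the same randomized benchmark, is attainable while the mean costs of the actions actually played sum to less than $\tau|I|+2$ on **every** interval $I$ of rounds. Algorithms that are feasible given their entire past need $\widetilde\Omega(\sqrt T)$ in place of $2$. The result is a black-box reduction for oblivious contexts, which runs two copies of a pessimistic algorithm and hides at most one past round from them. For i.i.d. contexts, we obtain constant overshoot and $\widetilde{\mathcal O}(\frac{\sqrt{KT\log|\mathcal F|}}{\tau-c_0})$ regret for an arbitrary finite class $\mathcal F$, using only offline regression. In that setting, the per-round constraint can force linear regret. We also prove that the overshoot needed for $\widetilde{\mathcal O}(\sqrt T)$ regret in linear bandits is $\Theta(\sqrt{\log T})$ with two constraints and $\widetilde\Theta(\sqrt T)$ with adaptive contexts.

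## 1 Introduction

In a *contextual bandit*, an agent repeatedly receives a set of actions, plays one, and observes a noisy reward (Lattimore and Szepesvári, 2020). In a *linear bandit*, the actions are vectors and the mean reward is an unknown linear function (Abbasi-Yadkori et al., 2011). Actions often have an unknown cost as well, such as the toxicity of a treatment or the load on a server, and the agent must limit this cost while it learns.

*Cumulative* constraints limit the total cost since the first round (Badanidiyuru et al., 2013; Liu et al., 2021). They allow the agent to save for a long time and then spend its savings at once. *Action-wise* constraints require every action played to have mean cost at most $\tau$ (Amani et al., 2019; Moradipari et al., 2021). They rule out learning in a multi-armed bandit, where no untried arm is known to be safe.

Pacchiano et al. (2020) proposed to constrain the expected cost of the *policy* from which each action is drawn. This permits learning on any action set, and it raises the benchmark to the best feasible mixture of actions. However, the guarantee concerns a distribution, while the system experiences the draws. The agent may play a long run of expensive actions without ever using an infeasible policy.

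In this paper, we ask whether the regret and benchmark of the relaxed model can be kept under a constraint on the actions themselves. We measure safety by the *overshoot*, the largest amount by which the actions in any window $I$ exceed the budget $\tau|I|$. Zero overshoot is the action-wise constraint. The table summarizes our bounds on the overshoot compatible with $\widetilde{\mathcal O}(\sqrt T)$ regret.

| Model | i.i.d. contexts | Oblivious contexts | Adaptive contexts |
|---|---|---|---|
| Linear, one constraint | $<2$ | $<2$ | $\widetilde\Theta(\sqrt T)$ |
| Linear, fixed $m\ge2$ constraints | $\mathcal O(\sqrt{\log T})$ | $\Theta(\sqrt{\log T})$ | $\widetilde\Omega(\sqrt T)$ |
| General class of size $\mathrm{poly}(T)$, one constraint | $\mathcal O(1)$ | $\widetilde\Omega(\sqrt T)$ | $\widetilde\Omega(\sqrt T)$ |

Section 2 defines the setting. Section 3 presents our reduction, called SEAL, and Section 4 analyzes it and applies it to linear and multi-armed bandits. Section 5 treats general function classes, with no dependence on eluder dimension. Section 6 covers multiple constraints and the lower bounds, and Section 7 discusses earlier work.

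## 2 Problem Formulation

For a function $f$ and a distribution $\pi$, we write $f(\pi)=\mathbb E_{x\sim\pi}[f(x)]$. We also write $y_+=\max(y,0)$ and $[T]=\{1,\ldots,T\}$.

In round $t\in[T]$, the agent receives a finite action set $\mathcal A_t$, plays $x_t\in\mathcal A_t$, and observes a reward and a cost. We call this pair the *feedback*.

**Assumption 1.** The feedback for action $x$ is a fresh draw from a distribution $P_x$. Its coordinates have means $r(x),c(x)\in[0,1]$ and are $R$-sub-Gaussian around them.

**Assumption 2.** Every $\mathcal A_t$ contains a known action $x_0$ with known mean cost $c_0<\tau\le1$. We set $\gamma=\tau-c_0$.

**Assumption 3.** The environment is *oblivious*: the sets $\mathcal A_t$ are arbitrary and revealed one at a time, but fixed in advance.

An environment that chooses $\mathcal A_t$ from past actions and feedback is *adaptive*. Pacchiano et al. (2020) allow the action sets and the noise distribution to depend on the past. Theorem 4 shows that Assumption 3 is necessary for our main result.

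In the *linear* model, $\mathcal A_t\subset\mathbb R^d$, $r(x)=\langle x,\theta_*\rangle$ and $c(x)=\langle x,\mu_*\rangle$, with $\|x\|\le L$ and $\|\theta_*\|,\|\mu_*\|\le S$. The notation $\widetilde{\mathcal O}$ hides logarithms and the dependence on $R$ and $SL$.

A policy $\pi\in\Delta_{\mathcal A_t}$ is *feasible* if $c(\pi)\le\tau$. Let $v_t$ be the largest mean reward of a feasible policy in round $t$. The **regret** and the **overshoot** are

$$
\mathcal R(T)=\sum_{t=1}^T\big(v_t-r(x_t)\big),\qquad
\mathcal B(T)=\max_{I}\sum_{t\in I}\big(c(x_t)-\tau\big),
$$

where $I$ ranges over all intervals in $[T]$, including the empty one. As in the action-wise model, the overshoot counts the mean cost of each action played and excludes observation noise.

For any policy $\pi$, let $y=(c(\pi)-\tau)_+$. Playing $\pi$ with probability $\gamma/(\gamma+y)$ and $x_0$ otherwise is feasible. Hence

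$$
r(\pi)-\frac{(c(\pi)-\tau)_+}{\gamma}\le v_t. \tag{1}
$$

If the action set never changes, we can apply (1) to the empirical distribution of the actions. It shows that no sequence with overshoot $B$ beats our benchmark by more than $B/\gamma$.

## 3 The Sealed-Round Algorithm

A *base algorithm* maps its own history and the current action set to a policy $\pi_t$ and a cost estimate $u_t:\mathcal A_t\to[0,1]$. In the *standard protocol*, its action is a fresh draw from $\pi_t$.

**Definition 1.** A base algorithm is *$(\bar{\mathcal R},\delta)$-certified* if, in the standard protocol and against every adaptive environment, with probability at least $1-\delta$,

$$
c\le u_t\text{ on }\mathcal A_t\ \text{ and }\ u_t(\pi_t)\le\tau\quad\text{for all }t\in[T],
\qquad \sum_{t=1}^T\big(v_t-r(\pi_t)\big)\le\bar{\mathcal R}.
$$

We want to draw the actions so that the rounding error

$$
D_t=\sum_{s\le t}\big(u_s(x_s)-u_s(\pi_s)\big)
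$$

stays bounded. This requires each draw to depend on earlier ones, whereas the base algorithm needs each draw to have law $\pi_t$ given its history. SEAL meets both needs by keeping one round *sealed*. The action of that round has been played, but the action and its feedback are withheld from the learner. The sealed round carries a *value* $q\in(0,1)$, which will be the conditional probability that its costlier option was played.

> **Algorithm 1: SEAL**
>
> **Input:** two copies of a base algorithm. Initially no round is sealed.
>
> **For** $t=1,\ldots,T$:
>
> 1. Give $\mathcal A_t$ to the first copy that does not own a sealed round. This copy owns round $t$ and returns $(\pi_t,u_t)$.
> 2. Draw a component of $\pi_t$. If it is a single action, play it, release round $t$, and go to the next round. Otherwise it is a pair $(a_t^0,a_t^1)$ with parameters $(p_t,w_t)$.
> 3. If no round is sealed, give round $t$ the value $p_t$. If round $s$ is sealed, draw $Z$ by (3) and give rounds $s$ and $t$ the values $Z_1$ and $Z_2$.
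> 4. Draw a bit $X_t$ whose mean is the value of round $t$. Play $x_t=a_t^{X_t}$ and store the feedback.
> 5. Release each unreleased round whose value is $0$ or $1$. The remaining round, if any, is sealed.

To *release* a round is to pass its action and feedback to its owner.

***Line 2 of SEAL:*** We write $\pi_t$ as a mixture of distributions on at most two actions, each with mean estimate $\bar u=u_t(\pi_t)$. An action $a$ with $u_t(a)=\bar u$ is a component of weight $\pi_t(a)$. A pair with $u_t(a^0)<\bar u<u_t(a^1)$ has parameters

$$
w=u_t(a^1)-u_t(a^0)\in(0,1],\qquad p=\frac{\bar u-u_t(a^0)}{w}\in(0,1).
$$

It puts mass $p$ on $a^1$ and has weight $\pi_t(a^0)\pi_t(a^1)w/M$, where

$$
M=\sum_a\pi_t(a)(u_t(a)-\bar u)_+=\sum_a\pi_t(a)(\bar u-u_t(a))_+.
$$

If $M=0$, no pairs are used. Summing over the partners of an action $a$ shows that the mixture gives it mass $\pi_t(a)$. A single action leaves $D_t$ unchanged, and a pair adds $w_t(X_t-p_t)$.

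***Line 3:*** Suppose round $s$ is sealed with value $q$. Consider the segment

$$
\{z\in[0,1]^2:\ w_sz_1+w_tz_2=w_sq+w_tp_t\}. \tag{2}
$$

Write $(q,p_t)=\sum_z\alpha_z z$ as a convex combination of its two endpoints. Let $b_p(1)=p$ and $b_p(0)=1-p$. SEAL looks at the hidden bit $X_s$ and selects an endpoint with probabilities

$$
\mathbb P(Z=z\mid X_s)=\frac{\alpha_z\,b_{z_1}(X_s)}{b_q(X_s)}. \tag{3}
$$

These sum to one because $\sum_z\alpha_zz_1=q$.

***Line 5:*** Each endpoint lies on the boundary of the square, so at least one of the two rounds is released. Thus at most one round is ever sealed, and Line 1 always finds a copy that has received all its feedback.

**Computational Complexity of SEAL.** Each round uses one call to the base algorithm and $\mathcal O(|\mathrm{supp}\,\pi_t|^2)$ further operations. The policies in Corollary 1 can be taken to have two atoms, so the overhead there is constant.

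## 4 Regret Analysis

This section proves our main result.

**Theorem 1 (SEAL).** *Let Assumptions 1 to 3 hold, and let the base algorithm be $(\bar{\mathcal R},\delta)$-certified. With probability at least $1-3\delta$,*

$$
\mathcal B(T)<2\qquad\text{and}\qquad
\mathcal R(T)\le2\bar{\mathcal R}+\sqrt{2T\log(2/\delta)}.
$$

Let $\mathcal G_t$ be the $\sigma$-field of the *public record* after round $t$. The record contains all action sets, policies, estimates, components and endpoints so far, together with the actions and feedback of the released rounds. Let $\mathcal H_t$ be $\mathcal G_{t-1}$ enlarged by $(\mathcal A_t,\pi_t,u_t)$. The next two lemmas require only that this triple be a function of the public record and fresh randomness.

**Lemma 1.** *The following hold for every $t$.*

1. *If round $s$ is sealed with value $q$ after round $t$, then $D_t=w_s(X_s-q)$. If no round is sealed, then $D_t=0$. In particular, $|D_t|<1$.*
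2. *Given $\mathcal G_t$, the sealed bit has law $b_q$. Given also this bit, the sealed feedback has law $P_{x_s}$.*
3. *Given $\mathcal H_t$, the action $x_t$ has law $\pi_t$. Given also $x_t$, its feedback has law $P_{x_t}$.*

*Proof.* We use induction on $t$. Condition on $\mathcal H_t$ and on the component drawn in Line 2. These depend only on $\mathcal G_{t-1}$ and fresh randomness, so the conditional law of the sealed round is unchanged. For part 3, it suffices to show that $x_t$ has the law of the component.

If the component is a single action, its feedback is independent of the sealed round and $D_t=D_{t-1}$. If it is a pair and no round is sealed, then $X_t\sim b_{p_t}$ and $D_t=w_t(X_t-p_t)$. All three claims follow in both cases.

Otherwise, the induction hypothesis and (3) give

$$
\mathbb P(X_s=i,\,Z=z,\,X_t=j)
=b_q(i)\cdot\frac{\alpha_zb_{z_1}(i)}{b_q(i)}\cdot b_{z_2}(j)
=\alpha_z\,b_{z_1}(i)\,b_{z_2}(j).
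$$

SEAL does not consult the sealed feedback. Hence, given $(X_s,Z,X_t)$, the two feedbacks are independent with laws $P_{x_s}$ and $P_{x_t}$. The display gives $\mathbb P(X_t=1)=\sum_z\alpha_zz_2=p_t$, which proves part 3.

It also shows that, given $Z$, the two rounds are independent and their bits have means $Z_1$ and $Z_2$. Releasing one therefore leaves the law of the other unchanged, which proves part 2.

Finally, since $Z$ lies on the segment (2),

$$
D_t=w_s(X_s-q)+w_t(X_t-p_t)=w_s(X_s-Z_1)+w_t(X_t-Z_2).
$$

A bit whose mean is $0$ or $1$ equals its mean. The term of each released round thus vanishes, which proves part 1. ∎

Fix one copy, and let $t_1<t_2<\cdots$ be the rounds it owns. Set $t_n=\infty$ if there is no $n$-th such round, and let $\mathcal G_\infty$ contain the whole run.

**Lemma 2.** *The action and feedback of round $t_n$ are $\mathcal G_{t_{n+1}-1}$-measurable. Moreover, pad the copy's transcript to length $T$ with fresh rounds on the action set $\{x_0\}$. The result has the law of a run of the standard protocol against an adaptive environment.*

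*Proof.* By Line 1, the event $\{t_n=t\}$ belongs to $\mathcal G_{t-1}$, and on it all earlier rounds of the copy have been released. This proves the first claim.

Let $E$ be an event determined by the copy's first $n-1$ rounds and its $n$-th action set. Then $E\cap\{t_n=t\}\in\mathcal H_t$. Apply Lemma 1(3) on each of these events, and use the freshness of the padding on $\{t_n=\infty\}$. This shows that, given the copy's history and current action set, its $n$-th action and feedback have the law prescribed by the standard protocol. The conditional law of each action set, given the preceding transcript, defines the environment. ∎

*Proof of Theorem 1.* By Lemma 2, Definition 1 holds for both copies with probability at least $1-2\delta$. On this event, Lemma 1(1) gives, for every interval $\{i,\ldots,j\}$,

$$
\sum_{t=i}^j(c(x_t)-\tau)\le\sum_{t=i}^j\big(u_t(x_t)-u_t(\pi_t)\big)=D_j-D_{i-1}<2.
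$$

Padding adds no regret, so $\sum_t(v_t-r(\pi_t))\le2\bar{\mathcal R}$. Along each copy, the terms $r(\pi_t)-r(x_t)$ are martingale differences with range of length at most one. By Azuma–Hoeffding, each copy's sum is at most $\sqrt{T\log(2/\delta)/2}$ with probability at least $1-\delta/2$. ∎

**Linear and Multi-Armed Bandits.** We obtain certified algorithms by applying the optimism–pessimism rule of Pacchiano et al. (2020) action by action. Given estimates $\hat r_t,\hat c_t$ and a confidence width $\omega_t$, let $u_t$ be $\hat c_t+\omega_t$ clipped to $[0,1]$, except that $u_t(x_0)=c_0$. The policy solves the linear program

$$
\max_{\pi\in\Delta_{\mathcal A_t}}\ \hat r_t(\pi)+\Big(1+\frac2\gamma\Big)\omega_t(\pi)
\qquad\text{s.t.}\quad u_t(\pi)\le\tau. \tag{4}
$$

**Corollary 1.** *With the usual confidence widths in (4), SEAL has $\mathcal B(T)<2$ with probability at least $1-3\delta$. On the same event, its regret is $\widetilde{\mathcal O}(\frac{d\sqrt T}{\tau-c_0})$ in linear bandits and $\widetilde{\mathcal O}(\frac{\sqrt{KT}}{\tau-c_0})$ in $K$-armed bandits.* (Proof in Appendix A.)

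**Remark 1.** The constant $2$ cannot be replaced by any $B<1$. Take two arms with reward–cost pairs $(0,0)$ and $(1,1)$, and let $\tau<1-B$. The second arm can never be played, so the regret is $\tau T$.

**Remark 2.** By Lemma 1(3), the law of each action is still feasible given the public record, which omits at most one round. It need not be feasible given the entire past. Theorem 4(a) shows that this distinction is unavoidable.

## 5 General Function Classes

We now drop the need for valid confidence bounds. Contexts $z_t$ are i.i.d. from an unknown distribution, the action set is $\{z_t\}\times[K]$, and arm $1$ has mean cost $c_0$ in every context. A policy maps contexts to distributions over arms. We write $\mathbb E_\pi$ for the expectation over a context and an arm drawn from $\pi$.

**Assumption 4.** There are an offline regression oracle and a known $\Gamma\ge1$ with the following property. Given $n\le T$ i.i.d. rounds of any policy $\pi$, the oracle returns $[0,1]$-valued functions $\hat r,\hat c$ such that, with probability at least $1-\delta/T$,

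$$
\mathbb E_\pi(\hat r-r)^2\le\Gamma/n,\qquad \mathbb E_\pi(\hat c-c)^2\le\Gamma/n.
$$

Least squares over a finite class $\mathcal F$ containing $r$ and $c$ gives $\Gamma=\mathcal O((1+R^2)\log(|\mathcal F|T/\delta))$. A nonparametric oracle with error $n^{-a}$, $0<a\le1$, gives $\Gamma=T^{1-a}$.

**Remark 3.** Assumption 4 does not suffice for per-round feasibility, as Hu et al. (2025) also show. Let the contexts be uniform on $[T]$, and let $\tau=1/2$. Arm $1$ has reward and cost $0$. Arm $2$ has reward $1$ and cost $0$, except in at most one unknown context, where its cost is $1$. This class has $T+1$ models. Until context $i$ is first played, the model in which it is bad cannot be distinguished from the model with no bad context. An algorithm that is feasible with probability $1-\delta$ therefore puts mass above $1/2$ on arm $2$, at the first visit to $i$, with probability at most $\delta$. When no context is bad, its expected regret is at least $(1-1/e-\delta)T/2$.

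**Algorithm.** Set

$$
\rho=\Big(\frac{K\Gamma}{T}\Big)^{1/8},\qquad
n_j=2^j\big\lceil\sqrt{K\Gamma T}\big\rceil,\qquad
\epsilon_j=\sqrt{\frac{K\Gamma}{n_j}},\qquad
\nu_j=\frac{10\epsilon_j}{\gamma K}.
$$

Note that $\epsilon_j\le\rho^2$. The algorithm runs in stages, grouped into epochs. A stage of epoch $j$ uses a fixed policy $\sigma$ and a fixed estimate $u$ for $2n_j+1$ *working rounds*. Working rounds are assigned owners and sampled as in Algorithm 1, with no restart between stages. At the end of the stage, one owner has at least $n_j$ released rounds from it. We fit the oracle to the first $n_j$ of these.

Epoch $0$ has one *main* stage, with the uniform policy $\pi^0$ and $u\equiv1$. For $j\ge1$, let $(\hat r_j,\hat c_j)$ be the fit from the main stage of epoch $j-1$, and define

$$
\pi^j(\cdot\mid z)=\arg\max_{p\in\Delta_K}\
\hat r_j(z,p)-\frac{(\hat c_j(z,p)-\tau)_+}{\gamma}+\nu_j\sum_{a}\log p(a). \tag{5}
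$$

Epoch $j$ has a *transition* stage with $\sigma=(1-\rho)\pi^{j-1}+\rho\pi^j$, followed by a *main* stage with $\sigma=\pi^j$. In both, $u$ is the cost fit from the preceding stage.

The algorithm also keeps a debt $Q$, initially zero. If $Q\ge\gamma$ at the start of a round, it plays arm $1$ and subtracts $\gamma$ from $Q$. Otherwise the round is a working round, and $Q$ increases by $(u(z_t,\sigma)-\tau)_++9\epsilon_j$.

**Theorem 2 (General classes).** *Let Assumptions 1, 2 and 4 hold, with i.i.d. contexts and $T\ge3^8K\Gamma$. The algorithm makes $\mathcal O(\log T)$ oracle calls, and with probability at least $1-3\delta$,*

$$
\mathcal B(T)\le4+\frac{16\log(2T/\delta)}{\log(T/(K\Gamma))},\qquad
\mathcal R(T)=\mathcal O\Big(\frac{\sqrt{K\Gamma T}+\sqrt{T\log(2/\delta)}}{\tau-c_0}\Big).
$$

The overshoot is bounded by a constant whenever $K\Gamma\le T^{1-\Omega(1)}$ and $\delta\ge T^{-\mathcal O(1)}$. The proof is in Appendix B.

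The transition stage is what makes this bound constant. A new policy may have large cost errors on about an $\epsilon_j$ fraction of contexts, and such errors occasionally cluster. Introducing the policy gradually keeps their second moment of order $\rho\epsilon_j$, far below the allowance $9\epsilon_j$.

## 6 Multiple Constraints and Lower Bounds

**Extension to $m$ Constraints.** Suppose there are $m$ linear costs, with parameters of norm at most $S$ and thresholds $\tau_i$. Let $\gamma$ be the smallest of the $m$ gaps of the safe action, and let $\mathcal B(T)$ be the largest of the $m$ overshoots.

**Theorem 3.** *In the linear model under Assumptions 1 to 3, there is an algorithm such that, with probability at least $1-2\delta$,*

$$
\mathcal B(T)=\mathcal O\big(SL\sqrt{\log(2mT/\delta)}\big),\qquad
\mathcal R(T)=\widetilde{\mathcal O}(d\sqrt T/\gamma).
$$

The proof is in Appendix C.1. We make no claim about the running time of this algorithm.

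**Lower Bounds.** The next theorem, proved in Appendix C.2, gives the lower bounds in the table. Parts (a) to (c) hold even when the agent knows the mean rewards and costs.

**Theorem 4.** *Fix any agent and any $B\ge1$. All thresholds below equal $1/2$, and the safe action has zero reward and cost.*

**(a) Feasibility given the entire past.** *On a two-armed instance, with probability at least $1/2$, one of the following occurs: the law of some $x_t$ given the entire past is infeasible, or $\mathcal B(T)>B$, or $\mathcal R(T)\ge\frac{T}{10B}-\sqrt T-B$.*

**(b) Adaptive contexts.** *There is an adaptive linear instance with $d=2$ on which every run has $\mathcal B(T)>B$ or $\mathcal R(T)\ge\frac{T}{16B}-B$.*

**(c) Two constraints.** *Let $k=\lfloor8(B+1)^2\rfloor+1$. There is an oblivious linear instance with $d=3$ and $m=2$ on which, with probability at least $1/2$, either $\mathcal B(T)>B$ or $\mathcal R(T)\ge2^{-k-3}\lfloor T/k\rfloor-B-1$.*

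**(d) General classes with oblivious contexts.** *There are a two-armed context sequence and a class of at most $T+1$ cost functions with the following property. If $\mathbb P(\mathcal B(T)\le B)\ge0.9$ under each function, then under one of them $\mathcal R(T)\ge\frac B2\lfloor T/\lceil100B^2\rceil\rfloor$ with probability at least $1/2$.*

Part (a) applies to every algorithm with the guarantee of Pacchiano et al. (2020). Part (c) shows that two constraints require overshoot $\Omega(\sqrt{\log T})$ even for regret $T^{0.99}$. The dependence on $T/B$ in part (b) is tight up to a logarithm (Appendix C.3).

## 7 Related Work

The benchmark and the rule (4) come from Pacchiano et al. (2020). Pacchiano et al. (2025) extend that work to classes of bounded eluder dimension, and obtain action-wise safety on star-convex action sets. Hu et al. (2025) enforce stage-wise constraints through offline regression, under convexity and entropy conditions on the cost class. Theorem 2 needs only a regression guarantee. Its notion of safety is different, since it lets nearby rounds offset each other.

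Liu et al. (2021) control the cumulative cost over intervals that start at round one. Pandit et al. (2026) use online regression to bound the summed positive violations of the policies at a $\sqrt T$ rate. Hosseini et al. (2026) study linear bandits with a prescribed set of allowed windows of one fixed length. Our costs are unknown, and all window lengths are constrained at once. The overshoot itself is the burstiness parameter of network calculus (Cruz, 1991).

The move along the segment (2) is a weighted form of pivotal sampling (Deville and Tillé, 1998, 2004; Srinivasan, 2001). The closest earlier construction is that of Naor et al. (2025), who realize pivotal sampling online for unit weights. Running several copies of a learner is a standard way to handle delayed feedback (Joulani et al., 2013). To our knowledge, the new point is that one concealed round lets weighted rounding coexist with an arbitrary adaptive learner.

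The induction in Lemma 4 follows Simchi-Levi and Xu (2022), with the log-barrier of Foster et al. (2020). Theorem 3 combines the vector balancing theorem of Kulkarni et al. (2024) with repeated halving, as used by Dwivedi and Mackey (2021). The sign-guessing argument in Theorem 4(c) adapts the lower bound of Kulkarni et al. (2024).

## 8 Conclusions

With one constraint and oblivious contexts, a certified guarantee on policies can be converted into a guarantee on every window of played actions. The conversion costs an additive $2$ in the budget and a constant factor in regret. With i.i.d. contexts, a constant allowance also reduces safe learning to offline regression, including for classes where per-round safety forces linear regret. Two questions remain open: the best constant between $1$ and $2$, and whether several constraints admit a black-box reduction.

## A Proofs of Section 4

The following is the optimism argument of Pacchiano et al. (2020), in the form we need.

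**Lemma 3.** *If $|\hat r_t-r|\le\omega_t$ and $|\hat c_t-c|\le\omega_t$, then $c\le u_t$, and the solution of (4) satisfies $v_t-r(\pi_t)\le4\omega_t(\pi_t)/\gamma$. The same holds with $m$ constraints.*

*Proof.* We have $c\le u_t\le c+2\omega_t$. Let $\pi^*$ be an optimal feasible policy, and put $y=2\omega_t(\pi^*)$ and $\eta=\gamma/(\gamma+y)$. Let $\pi'$ play $\pi^*$ with probability $\eta$ and $x_0$ otherwise. For each constraint,

$$
u_t(\pi')\le\eta(\tau+y)+(1-\eta)(\tau-\gamma)=\tau.
$$

The objective of (4) is pointwise at least $r+2\omega_t/\gamma\ge0$. Its value at $\pi'$ is therefore at least $\eta(v_t+y/\gamma)\ge v_t$, since $v_t\le1$. Its value at the maximizer $\pi_t$ is at most $r(\pi_t)+(2+2/\gamma)\omega_t(\pi_t)$. ∎

*Proof of Corollary 1.* In the linear case, use ridge estimates with $\Sigma_t=L^2I+\sum_{s<t}x_sx_s^\top$. Set $\omega_t(x)=\beta\|x\|_{\Sigma_t^{-1}}$, where, with $m=1$,

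$$
\beta=R\sqrt{d\log(1+T)+2\log(2(m+1)/\delta)}+SL.
$$

By Theorem 2 of Abbasi-Yadkori et al. (2011), with probability at least $1-\delta/2$, all $m+1$ estimates lie within $\beta$ of their parameters in the $\Sigma_t$-norm for all $t$. This gives the hypothesis of Lemma 3. Since $\|x\|_{\Sigma_t^{-1}}\le1$, their elliptical potential lemma gives

$$
\sum_{t=1}^T\|x_t\|_{\Sigma_t^{-1}}\le\sqrt{2dT\log(1+T)}. \tag{6}
$$

By Azuma–Hoeffding, $\sum_t(\omega_t(\pi_t)-\omega_t(x_t))\le\beta\sqrt{T\log(2/\delta)/2}$ with probability at least $1-\delta/2$. Thus (4) is $(\bar{\mathcal R},\delta)$-certified with

$$
\bar{\mathcal R}=\frac{4\beta}{\gamma}\Big(\sqrt{2dT\log(1+T)}+\sqrt{T\log(2/\delta)/2}\Big).
$$

For $K$ arms, use empirical means clipped to $[0,1]$. For an arm pulled $n$ times, let its width be $\min\{1,R\sqrt{2\log(8KT/\delta)/n}\}$, and let the width be $1$ if $n=0$. A union bound gives the hypothesis of Lemma 3 with probability at least $1-\delta/2$. Also,

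$$
\sum_t\omega_t(x_t)\le\min(K,T)+2R\sqrt{2KT\log(8KT/\delta)}.
$$

The same martingale step gives $\bar{\mathcal R}=\widetilde{\mathcal O}(\sqrt{KT}/\gamma)$. In both cases, apply Theorem 1. ∎

## B Proofs of Section 5

### B.1 The regression event

The debt, the current stage and the next owner are determined by the public record before the context arrives. By Lemma 1(3), given $\mathcal G_{t-1}$, a working round has the law of a fresh round of $\sigma$.

Condition on the record at the start of a stage. Extend each owner's rounds in that stage by fresh rounds of $\sigma$. As in Lemma 2, each entry has this same law given the preceding entries, so each of the two sequences is i.i.d. The fit uses the first $n_j$ entries of one of them. It therefore violates the bounds of Assumption 4 with probability at most $2\delta/T$.

At most $T/3$ stages are completed, so all fits are accurate with probability at least $1-\delta$. The next two lemmas apply to any stage whose preceding fits are accurate.

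### B.2 The policies and their errors

Let $v(z)$ be the optimal feasible reward in context $z$. Define

$$
J(\pi)=\mathbb E_z\Big[r(z,\pi)-\frac{(c(z,\pi)-\tau)_+}{\gamma}\Big],\qquad
G(\pi)=\mathbb E_z v(z)-J(\pi),\qquad
V_j(\pi)=\mathbb E_z\sum_a\frac{\pi(a\mid z)}{\pi^j(a\mid z)}.
$$

The function $G$ is convex. By (1), it is nonnegative, and it vanishes at an optimal feasible policy. Cauchy–Schwarz and $\pi(a\mid z)^2\le\pi(a\mid z)$ give, for every $f$,

$$
\mathbb E_\pi|f|\le\sqrt{V_j(\pi)\,\mathbb E_{\pi^j}f^2}. \tag{7}
$$

**Lemma 4.** *For all $j\ge0$ and all $\pi$, we have $\nu_jV_j(\pi)\le2K\nu_j+2G(\pi)$. For $j\ge1$, we have $G(\pi^j)\le4K\nu_j$ and $V_{j-1}(\pi^j)\le8K$.*

*Proof.* For $j=0$, we have $V_0(\pi)=K$. Let $j\ge1$, and define $\hat J$ as $J$ with $(\hat r_j,\hat c_j)$ in place of $(r,c)$. By (7) and the induction hypothesis,

$$
|\hat J(\pi)-J(\pi)|
\le\frac{2\epsilon_{j-1}}{\gamma}\sqrt{\frac{V_{j-1}(\pi)}K}
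\le\frac{\nu_{j-1}}{10}\big(K+V_{j-1}(\pi)\big)
\le\frac{K\nu_j+G(\pi)}2.
$$

The last step uses $\nu_{j-1}=\sqrt2\,\nu_j$.

Now move from $\pi^j$ toward $\pi$ in (5). By concavity, $\hat J$ changes at rate at least $\hat J(\pi)-\hat J(\pi^j)$. The expected barrier changes at rate $\nu_j(V_j(\pi)-K)$. Optimality of $\pi^j$ therefore gives

$$
\nu_jV_j(\pi)\le K\nu_j+\hat J(\pi^j)-\hat J(\pi)
\le2K\nu_j+\tfrac32G(\pi)-\tfrac12G(\pi^j).
$$

This proves the first claim. Taking $\pi$ optimal gives $G(\pi^j)\le4K\nu_j$. The first claim at $j-1$ then gives $V_{j-1}(\pi^j)\le2K+8K/\sqrt2\le8K$. ∎

**Lemma 5.** *In both stages of epoch $j\ge1$, the error $\xi=|c-u|$ satisfies $\mathbb E_\sigma\xi\le4\epsilon_j$ and $\mathbb E_\sigma\xi^2\le5\rho\epsilon_j$.*

*Proof.* The condition on $T$ gives $\rho\le1/3$. In the transition stage, $u$ was fitted to $n_j/2$ rounds of $\pi^{j-1}$. In the main stage, it was fitted to $n_j$ rounds of a mixture with weight at least $1/2$ on $\pi^{j-1}$. In both cases, $\mathbb E_{\pi^{j-1}}\xi^2\le2\epsilon_j^2/K$.

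Hence $\mathbb E_{\pi^{j-1}}\xi\le\sqrt2\,\epsilon_j$, and (7) with Lemma 4 gives $\mathbb E_{\pi^j}\xi\le4\epsilon_j$. This proves the first bound.

In the transition stage, $\xi\le1$ gives $\mathbb E_\sigma\xi^2\le2\epsilon_j^2+4\rho\epsilon_j\le5\rho\epsilon_j$. In the main stage, the training mixture has weight $\rho$ on $\pi^j$, so $\mathbb E_\sigma\xi^2\le\epsilon_j^2/\rho\le\rho\epsilon_j$. ∎

### B.3 Proof of Theorem 2

*Overshoot.* Let $Q_t$ be the debt after round $t$, and let $D_t$ sum over working rounds only. We have $0\le Q_t\le\gamma+(1-\tau)+9\rho^2\le2$.

In a repayment round, $c(x_t)-\tau=Q_t-Q_{t-1}$. In a working round of epoch $j$, put $\zeta_t=(c(x_t)-u(x_t))_+-9\epsilon_j$. Then

$$
c(x_t)-\tau\le\zeta_t+(D_t-D_{t-1})+(Q_t-Q_{t-1}).
$$

On any window, the increments of $D$ and $Q$ sum to at most $4$.

Let $\kappa=\log(1/\rho)$. For $y\in[0,1]$,

$$
e^{\kappa y}\le1+\kappa y+y^2(e^\kappa-1-\kappa)\le1+\kappa y+\kappa y^2/\rho.
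$$

Lemma 5 thus gives $\mathbb E[e^{\kappa\zeta_t}\mid\mathcal G_{t-1}]\le(1+9\kappa\epsilon_j)e^{-9\kappa\epsilon_j}\le1$. The bound $1$ also holds in epoch $0$, where $\zeta_t\le0$.

Fix an owner and a starting index in its sequence of rounds. By the first claim of Lemma 2, the running product of $e^{\kappa\zeta_t}$ along its rounds, stopped at the first inaccurate fit, is a supermartingale. Apply Ville's inequality and a union bound over the $2T$ choices. With probability at least $1-\delta$, every such partial sum of $\zeta_t$ is at most $\log(2T/\delta)/\kappa$. A window consists of consecutive rounds of each owner, so

$$
\mathcal B(T)\le4+2\log(2T/\delta)/\kappa.
$$

This is the stated bound, since $\kappa=\frac18\log(T/(K\Gamma))$.

*Regret.* Each repayment round has regret at most one and removes $\gamma$ from the debt. Hence $\mathcal R(T)$ is at most the sum, over working rounds, of

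$$
Y_t=v(z_t)-r(x_t)+\frac{(u(z_t,\sigma)-\tau)_++9\epsilon_j}{\gamma}\in[-1,3/\gamma].
$$

Epochs $0$ and $1$ have $\mathcal O(n_0)$ working rounds, so their conditional means sum to $\mathcal O(n_0/\gamma)$. For $j\ge2$, Lemmas 4 and 5 and the convexity of $G$ give

$$
\mathbb E[Y_t\mid\mathcal G_{t-1}]\le G(\sigma)+13\epsilon_j/\gamma=\mathcal O(\epsilon_j/\gamma).
$$

Epoch $j\ge1$ begins only if $n_j\le T$, and it has at most $4n_j+2$ working rounds. There are thus $\mathcal O(\log T)$ stages, and the conditional means sum to $\mathcal O(\sqrt{K\Gamma T}/\gamma)$. Azuma–Hoeffding along each owner adds $\mathcal O(\sqrt{T\log(2/\delta)}/\gamma)$ with probability at least $1-\delta$. ∎

## C Proofs of Section 6

### C.1 Proof of Theorem 3

Call a random vector $W$ *$C$-sub-Gaussian* if $\mathbb E\exp(\langle W,a\rangle^2/C^2)\le2$ for every unit vector $a$. The smallest such $C$ is a norm. We use the following result.

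**Theorem (Kulkarni et al., 2024).** *There is an absolute constant $C_0$ with the following property. For every dimension and length, some randomized online algorithm assigns signs to any obliviously chosen sequence of vectors of Euclidean norm at most one, so that every signed prefix sum is $C_0$-sub-Gaussian.*

*Algorithm.* Let $h=C_1\sqrt{\log(2mT/\delta)}$ for a large absolute constant $C_1$. Alternate blocks of $\lceil\sqrt T\rceil$ working rounds with rests of $\lceil SLh/\gamma\rceil$ plays of $x_0$. Only working rounds enter the estimates. Within a block, freeze the estimates and the Gram matrix $\Sigma$ of Appendix A, and compute $\pi_t$ from (4) with all $m$ constraints. Given the history before the block, these policies form a fixed sequence.

Let $\phi(x)=(x/L,\|x\|_{\Sigma^{-1}})$, so that $\|\phi(x)-\phi(x')\|\le3$. In each block, start $\ell=\lceil\log_2T\rceil$ independent instances of the signing algorithm. In round $t$, draw $2^\ell$ independent candidates from $\pi_t$. For $i=\ell,\ldots,1$, pair the $2^i$ remaining candidates. For each pair $(x,x')$, give $(\phi(x)-\phi(x'))/3$ to instance $i$. Keep $x$ if the sign is positive, and keep $x'$ otherwise. Play the last survivor.

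*Rounding error.* Level $i$ changes the average of $\phi$ over the candidates by $3\cdot2^{-i}$ times the signed sum of its inputs in that round. These inputs depend only on the candidates and on instances with larger indices, so they are oblivious for instance $i$. Over any prefix of the block, the total change from all levels is therefore $3C_0$-sub-Gaussian.

The initial candidate averages also differ from $\phi(\pi_t)$. In any unit direction, their total error is a sum of at most $T2^\ell$ independent centered terms, each bounded by $3\cdot2^{-\ell}$. By Hoeffding's lemma, it is $\mathcal O(1)$-sub-Gaussian.

Thus every block prefix sum of $\phi(x_t)-\phi(\pi_t)$ is $\mathcal O(1)$-sub-Gaussian. Take a union bound over at most $T$ prefixes and $m+2$ directions. With probability at least $1-\delta$, every prefix error has absolute value at most $SLh$ for the reward and for each cost, and at most $h$ for $\|x\|_{\Sigma^{-1}}$. We work on this event and on the confidence event of Appendix A.

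*Overshoot.* Every $\pi_t$ is feasible. For each cost, a prefix of a block exceeds its budget by at most $SLh$, and an interval inside a block exceeds it by at most $2SLh$. A complete rest saves at least $SLh$. Hence a complete block with its rest has nonpositive excess, and a suffix of a block with its rest has excess at most $SLh$. Splitting any window into these pieces gives $\mathcal B(T)\le2SLh$.

*Regret.* There are at most $\sqrt T+1$ blocks. The rests and the reward rounding errors contribute $\mathcal O(\sqrt T(1+SLh/\gamma))$.

The determinant of the Gram matrix more than doubles in at most $d\log_2(1+T)$ blocks, and the policies in these blocks contribute $\widetilde{\mathcal O}(d\sqrt T)$. In every other block, the current Gram matrix satisfies $\Sigma\preceq\Sigma_t\preceq2\Sigma$. Indeed, the eigenvalues of $\Sigma^{-1/2}\Sigma_t\Sigma^{-1/2}$ are at least one and have product at most two. By Lemma 3, the policies in such a block have total regret at most

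$$
\frac{4\beta}{\gamma}\Big(h+\sqrt2\sum_{t\in\text{block}}\|x_t\|_{\Sigma_t^{-1}}\Big).
$$

Summing over blocks and using (6) gives $\widetilde{\mathcal O}(d\sqrt T/\gamma)$. ∎

### C.2 Proof of Theorem 4

For each constraint, let $g_t=c(x_t)-1/2$, $Q_0=0$ and $Q_t=(Q_{t-1}+g_t)_+$. Its overshoot is $\max_tQ_t$. Define the *waste* $W_t=Q_t-Q_{t-1}-g_t\ge0$, so that

$$
-\sum_tg_t=\sum_tW_t-Q_T. \tag{8}
$$

**(a)** Use two arms with reward–cost pairs $(0,0)$ and $(1,1)$. Then $g_t=\pm1/2$ and $\mathcal R(T)=-\sum_tg_t$. Waste occurs only when $Q_{t-1}=0$ and $g_t=-1/2$. If this happens $N$ times, (8) gives $\mathcal R(T)=N/2-Q_T$.

Let $y_t=(B-Q_t)_+$. Let $M$ be the sum of $y_{t-1}g_t$ over the rounds whose conditional law is feasible. These terms have nonpositive conditional means and ranges of length at most $B$. Hence $\mathbb P(M>B\sqrt T)\le e^{-2}$.

If all rounds are feasible and $\mathcal B(T)\le B$, then

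$$
y_t^2-y_{t-1}^2=-2y_{t-1}g_t+\tfrac14-(B+\tfrac14)\mathbf 1\{W_t>0\}.
$$

Summing and using $y_T\le y_0$ gives $(B+\frac14)N\ge T/4-2M$. When $M\le B\sqrt T$, this implies $N\ge T/(5B)-2\sqrt T$, which proves the claim.

**(b)** Let $\theta_*=(1,0)$, $\mu_*=(0,1)$ and

$$
\mathcal A_t=\{(0,0),(\lambda_t,1)\},\qquad \lambda_t=\frac12+\frac{\min(Q_{t-1},B)}{2B}.
$$

The regret in round $t$ is $-\lambda_tg_t$. Put $\Phi(q)=q/2+q^2/(4B)$. If $\mathcal B(T)\le B$, then

$$
\Phi(Q_t)-\Phi(Q_{t-1})\ge\lambda_tg_t+\frac1{16B}.
$$

This is an equality when $W_t=0$. When $W_t>0$, the left side is zero and $\lambda_tg_t=-1/4$. Summing gives $\mathcal R(T)\ge T/(16B)-\Phi(B)$, and $\Phi(B)\le B$.

**(c)** Let the first two coordinates of an action be its costs, and let the third be its reward. Round $t$ offers the origin and the two actions

$$
\Big(y_1,\ y_2,\ \frac12+\frac{y_1+y_2}4\Big),\qquad y=\Big(\frac12,\frac12\Big)\pm a_t,
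$$

where $a_t\in\mathbb R^2$ has norm $1/2$. Then $v_t=3/4$, and the regret in round $t$ is $\frac12\mathbf 1\{x_t=x_0\}-\frac14(g_t^1+g_t^2)$. On the event $\mathcal B(T)\le B$, (8) gives

$$
\mathcal R(T)\ge\sum_t\Big(\tfrac12\mathbf 1\{x_t=x_0\}+\tfrac14(W_t^1+W_t^2)\Big)-\frac B2. \tag{9}
$$

Split the rounds into blocks of length $k$, and draw independent uniform signs $s_t$ in advance. Choose $a_t$ orthogonal to the sum of $s_ia_i$ over the earlier rounds of its block. Call a complete block *matched* if the agent's sign equals $s_t$ in each of its rounds, counting the safe action as $+$. The sign $s_t$ is independent of the agent's choice in round $t$ and of the past. The number of matched blocks is therefore binomial with mean $\mu=2^{-k}\lfloor T/k\rfloor$.

Each matched block contributes at least $1/4$ to the sum in (9). Otherwise, it has no safe action and total waste below one. Each coordinate of $\sum_{t\in\text{block}}(g_t^1,g_t^2)$ then has absolute value at most $B+1$. But by orthogonality, this vector has squared norm $k/4>2(B+1)^2$, a contradiction.

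If $\mu\ge8$, Chebyshev's inequality gives at least $\mu/2$ matched blocks with probability at least $1/2$, and the claim follows from (9). If $\mu<8$, the claim follows from (9) directly. Averaging over the signs yields a fixed sequence of action sets.

**(d)** Let $n=\lceil100B^2\rceil$, $N=\lfloor T/n\rfloor$ and $\varepsilon=2B/n$. Present contexts $1,\ldots,N$ for $n$ consecutive rounds each, and use context $0$ in any remaining rounds. The second arm has reward $1$. Under model $0$, its cost is always $1/2$. Under model $i\ge1$, its cost is raised by $\varepsilon$ in context $i$. The cost noise is standard Gaussian.

Let $s_i$ count the safe plays in context $i$. Under model $i$, overshoot at most $B$ requires $(n-s_i)\varepsilon-s_i/2\le B$, and hence $s_i\ge B$.

The KL divergence between the runs under models $0$ and $i$ is at most $n\varepsilon^2/2\le0.02$. By Pinsker's inequality, their total variation distance is at most $0.1$. Thus $\mathbb P_0(s_i<B)\le0.2$. By Markov's inequality, with probability at least $0.6$ under model $0$, at least $N/2$ contexts have $s_i\ge B$. Under that model, the regret equals the number of safe plays. ∎

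### C.3 A matching bound for adaptive contexts

Let $\alpha=\log(T/\delta)/(8\gamma B)$. If $\alpha\ge1$, always play $x_0$. Otherwise, in each round play $x_0$ with probability $\alpha$, and with the remaining probability pass the round to one certified algorithm in the standard protocol.

For the analysis, replace any infeasible policy by $x_0$. This changes the run with probability at most $\delta$. In the modified run, $c(x_t)-\tau$ has conditional mean at most $-\alpha\gamma$. By Hoeffding's lemma, $\exp(8\alpha\gamma\sum_t(c(x_t)-\tau))$ is a supermartingale from any starting round. Ville's inequality and a union bound give $\mathbb P(\mathcal B(T)>B)\le Te^{-8\alpha\gamma B}=\delta$.

Apply Azuma–Hoeffding to the number of skipped rounds and to the rewards of the remaining ones. With probability at least $1-4\delta$, the overshoot is at most $B$ and

$$
\mathcal R(T)\le\bar{\mathcal R}+\frac{T\log(T/\delta)}{8\gamma B}+\sqrt{2T\log(1/\delta)}.\qquad∎
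$$
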